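# The Price of Limited Information in Factor Analysis of Long Categorical Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise likelihood and other limited information methods fit ordinal probit factor models from low-order margins. We determine how much the best such method loses about an item that loads on a single factor. Variances are asymptotic in the sample size, and the number $p$ of other items then grows. Our variance lower bounds hold whenever the other items have communalities bounded away from one. Our upper bounds, and hence the comparisons with full likelihood, also assume that a fixed fraction of the items comes from a bank with varied loadings and widely spread thresholds.

For an item whose loading lies in the range of the bank, bivariate margins lose a fraction $\exp\{-(\kappa+o(1))\sqrt{\log p}\}$ of full efficiency. The constant $\kappa$ is explicit and depends on the complex zeros of the item's response functions. Margins of any fixed higher order change only the constant. For a binary item whose unique variance $\sigma^2$ tends to zero no faster than a small power of $p$, margins of any fixed order estimate the loading with efficiency of order $\min\{1,\sigma^2\log^3p\}^{3/2}$. Near a Heywood case, limited information therefore needs a test of length exponential in $\sigma^{-2/3}$ to match what full likelihood achieves with a test of length polynomial in $1/\sigma$.

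**Keywords:** Item factor analysis, composite likelihood, asymptotic efficiency, Heywood cases, Hermite expansions

## 1 Introduction

Factor models for categorical responses are usually built by thresholding normally distributed underlying variables. Their likelihood involves integrals of high dimension, so they are often fitted from the univariate and bivariate tables alone. Examples are generalised least squares (Christoffersson, 1975), three-stage least squares (Muthén, 1984) and pairwise likelihood (Katsikatsou, Moustaki, Yang-Wallentin, and Jöreskog, 2012). In long tests even the pairs become too numerous. Papageorgiou and Moustaki (2019) select a subset of them in advance. Alfonzetti, Bellio, Chen, and Moustaki (2025) subsample them within a stochastic approximation algorithm, with a projection step that handles unique variances close to zero.

The benchmark of Alfonzetti et al. (2025) is the pairwise likelihood estimator. This leaves open the cost of the reduction to bivariate tables on which their algorithm relies. One would like to know how that cost depends on the length of the test, on the number of pairs per item, and on the distance from the Heywood boundary.

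The available evidence is mainly numerical. Maydeu-Olivares and Joe (2005) derive the asymptotic covariance of optimally weighted estimators based on margins of a given order, and report high efficiency in examples. Forero and Maydeu-Olivares (2009) find small differences between limited and full information methods in simulations. Cox and Reid (2004) study pairwise likelihood in growing dimension, and Huang and Ferrari (2021) select efficient combinations of likelihood components. For the full likelihood, Cui and Xu (2026) obtain an oracle covariance when both the sample size and the test length diverge. None of these works gives a rate for the information missing from the margins.

This paper gives two such results, under the conditions of Section 2. The first concerns a fixed item paired with $d$ others. Its smallest possible efficiency loss is $\exp\{-(\kappa+o(1))\sqrt{\log d}\}$, with an explicit $\kappa$. The loss vanishes, but more slowly than every power of $d$, and the same is true for margins of every fixed order. The second result locates a threshold at unique variance $(\log p)^{-3}$ for a binary item. Far above the threshold, bivariate margins estimate its loading efficiently. Far below it, margins of every fixed order retain a vanishing fraction of the information.

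Several ingredients have precedents. Stefanski (1989) showed that complex poles obstruct unbiased estimation of functions of a normal mean. Rates of the form $\exp(-c\sqrt{\log n})$ occur in Gaussian deconvolution (Butucea and Tsybakov, 2008). The link between Hermite coefficients and strips of analyticity is due to Hille (1940). We truncate a product likelihood ratio as in the low coordinate degree method (Kunisky, 2024), and we use random thresholds as in dithered quantisation (Dirksen, Maly, and Rauhut, 2022). The additional difficulty here is that every item has unknown parameters, whose effect must be removed using the same margins.

Section 2 describes the model and the variance bounds. Section 3 states and explains the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Problem Setting

### 2.1 Confirmatory Factor Model and Item Bank

Consider items $j=0,\dots,p$, with $Y_j=c$ if and only if $\tau^{(j)}_{c-1}\le Y_j^*<\tau^{(j)}_c$, where

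$$Y_j^*=\boldsymbol\lambda_j^\top\boldsymbol\xi+\sigma_j\varepsilon_j,\qquad \operatorname{Var}(Y_j^*)=1 .$$

The $\varepsilon_j$ are independent standard normal variables, independent of $\boldsymbol\xi\sim\mathcal N_q(\mathbf 0,\boldsymbol\Sigma)$, and $\boldsymbol\Sigma$ is a positive definite correlation matrix. Some loadings are fixed at zero. The unknown parameter $\boldsymbol\theta$ collects the remaining loadings, all factor correlations and all thresholds. The number of factors may depend on $p$.

The item of interest is item 0. It loads only on $\xi=\xi_1$, with loading $\lambda\in(0,1)$ and unique variance $\sigma^2=1-\lambda^2$. Its category response functions are

$$\pi_c(x)=P_{c-1}(x)-P_c(x),\qquad P_c(x)=\Phi\{(\lambda x-\tau_c^{(0)})/\sigma\},\qquad c=1,\dots,m_0,$$

with $P_0=1$ and $P_{m_0}=0$. We use two conditions on the other items.

**Condition A.** Items $1,\dots,p$ have communalities at most $\bar\lambda^2$, for a fixed $\bar\lambda\in(0,1)$. We write $\bar a=\bar\lambda/(1-\bar\lambda^2)^{1/2}$.

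**Condition B.** A fixed positive fraction of these items, called the bank, load only on $\xi$. Their loadings and first thresholds $(\lambda_j,\tau_j)$ are independent draws from a density $\varrho$ on $(0,\bar\lambda)\times\mathbb R$. On each compact set of loadings, $\varrho(\lambda',\tau')\ge e^{-C(1+|\tau'|)}$ for some $C$.

Uniform loadings with independent logistic thresholds satisfy Condition B. Items outside the bank may have any loading pattern. Once drawn, the bank parameters are unknown constants to be estimated. Probability statements in the theorems refer to the draw of the bank.

### 2.2 Inference Based on Low-Order Margins

Let $\mathcal H_k$ be the space of sums of functions of at most $k$ responses of one respondent. The *gradient* of a statistic $T$ is the gradient of $E_{\boldsymbol\theta}T$ at the true parameter, with the function $T$ held fixed. We call $T$ *admissible for* $\boldsymbol b=(b_\lambda,b_1,\dots,b_{m_0-1})$ if its gradient is $\boldsymbol b$ in the parameters of item 0 and zero in all other parameters. Define

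$$V_k(\boldsymbol b)=\inf\{\operatorname{Var}T:\ T\in\mathcal H_k\text{ is admissible for }\boldsymbol b\},\qquad V_{\rm full}=V_{p+1}.$$

Suppose that an estimator of this linear combination of item parameters is a differentiable, Fisher consistent function of the sample margins of order at most $k$. By the delta method, its influence function is an admissible element of $\mathcal H_k$, so its asymptotic variance is at least $V_k(\boldsymbol b)$. For $k=2$ this covers least squares methods, all weighted pairwise likelihoods, and any stochastic estimator asymptotically equivalent to one of them. In a regular identified model, optimal weighting of the margins attains $V_k$, and full maximum likelihood attains $V_{\rm full}$.

To describe a budget of pairs, we may require that item 0 be tabulated only with items from a set of size $d$. Tables without item 0 remain unrestricted. Let $v_{k,d}$ be the sum of the resulting variance bounds over the $m_0$ parameters of item 0, minimised over the set. Let $v_{\rm full}$ be the corresponding sum for $V_{\rm full}$. The efficiency loss is

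$$\ell_{k,d}=1-v_{\rm full}/v_{k,d}.$$

The choice $d=p$ allows all tables of order $k$.

Our point of reference is an oracle that observes $\xi$ up to an unknown location and scale. Let $\boldsymbol s=\nabla\log\pi_{Y_0}(\xi)$ be the conditional score of item 0, and put

$$\boldsymbol I=E\boldsymbol s\boldsymbol s^\top,\qquad \mathcal S=\operatorname{span}\{1,\xi,\xi^2,\boldsymbol s\}.$$

Appendix A.1 shows that every admissible $T$ satisfies

$$\operatorname{Var}T=V_*(\boldsymbol b)+\operatorname{dist}(T,\mathcal S)^2,\tag{1}$$

where the distance is in $L^2$ and

$$V_*(\boldsymbol b)=\boldsymbol b^\top\boldsymbol I^{-1}\boldsymbol b+\lambda^2\Big(\sum_cb_c\Big)^2+\frac12\Big(\lambda\sigma^2b_\lambda-\lambda^2\sum_cb_c\tau^{(0)}_c\Big)^2 .$$

We write $v_*$ for the sum of $V_*$ over the parameters of item 0. Thus $v_*\le v_{\rm full}\le v_{k,d}$.

## 3 Information Lost by Low-Order Margins

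### 3.1 The rate for a fixed item

The response functions $\pi_c$ extend to entire functions. Set

$$y_0=\min\{|\operatorname{Im}z|:\ \pi_c(z)=0\text{ for some }c\},$$

which is positive and finite. For $k\ge2$ and $m=k-1$, define

$$\kappa_k=\frac{2y_0}{\sigma}\left[\frac{1}{\log\{1+1/(m^2\bar a^2\sigma^2)\}}\right]^{1/2},\qquad 
\bar\kappa_k=\frac{2y_0}{\sigma}\left[\frac{m}{\log\{1+1/(m\bar a^2\sigma^2)\}}\right]^{1/2}.$$

For $k=2$ the two constants coincide, and we call their value $\kappa$.

**Theorem 1.** *Fix $k\ge2$ and the parameters of item 0, and let $d\to\infty$ with $d\le p$.*

*(a) Under Condition A, uniformly in $p$, $q$ and the remaining parameters,*

$$v_{k,d}-v_*\ge\exp\{-(\bar\kappa_k+o(1))\sqrt{\log d}\}.$$

*(b) If Conditions A and B hold and $\lambda<\bar\lambda$, then*

$$\kappa_k-o_P(1)\le\frac{-\log\ell_{k,d}}{\sqrt{\log d}}\le\bar\kappa_k+o_P(1).$$

*In particular,*

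$$\ell_{2,d}=\exp\{-(\kappa+o_P(1))\sqrt{\log d}\}.$$

Under the conditions of part (b), reducing the loss to $\epsilon$ takes $\exp\{(1+o(1))\kappa^{-2}\log^2(1/\epsilon)\}$ partners for the item. By part (a), no choice of partners approaches the oracle faster, even if the choice uses the true parameters. For $k\ge3$ the theorem determines the order of the exponent but leaves a gap in its constant. Both constants are asymptotic to $2y_0\bar a(k-1)$ as $k$ grows.

The zeros of $\Phi$ nearest to the real line are approximately $1.916\pm2.816i$ (Fettis, Caslin, and Cramer, 1973). For a binary item this gives

$$\kappa\approx\frac{5.633}{\lambda\,[\log\{1+1/(\bar a^2\sigma^2)\}]^{1/2}},$$

whatever the threshold. With $\lambda=0.7$ and $\bar\lambda=0.8$, we get $\kappa\approx9.3$. A large constant is consistent with the small losses seen in simulations. The theorem concerns only the leading exponent, however, and terms that it neglects may dominate at realistic test lengths.

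### 3.2 A threshold near Heywood cases

The convergence in Theorem 1 is not uniform in the item. Let $W_k$ and $W_{\rm full}$ be the variance bounds for the loading $\lambda$, with all tables allowed. Put

$$J=\int\frac{u^2\phi(u)^2}{\Phi(u)\Phi(-u)}\,du .$$

**Theorem 2.** *Fix $k\ge2$. Let item 0 be binary with a fixed threshold $\tau$, and let $\sigma\to0$ as $p\to\infty$.*

*(a) Under Condition A there is $c>0$ such that, for all large $p$,*

$$W_k\ge c\,\max\{\sigma^2,(\log p)^{-3}\}^{3/2}.$$

*(b) Under Conditions A and B there is $c_0>0$ with the following property. If $\sigma\ge p^{-c_0}$, then*

$$W_{\rm full}=\{1+o_P(1)\}\frac{\sigma^3}{J\phi(\tau)},$$

*and, with probability tending to one, $W_{\rm full}/W_k$ lies between two positive constant multiples of*

$$\min\{1,\sigma^2\log^3p\}^{3/2}.$$

*If also $\sigma^2\log^3p\to\infty$, then $W_{\rm full}/W_k\to1$ in probability.*

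The value $\sigma^3/\{J\phi(\tau)\}$ is the oracle variance to first order. Under Conditions A and B, full likelihood reaches it with a test of length polynomial in $1/\sigma$. A method based on margins of fixed order cannot come within a constant factor of it unless $\log p$ is at least of order $\sigma^{-2/3}$.

### 3.3 Factor correlations

The slow rate does not extend to the correlation between two well measured factors.

**Proposition 3.** *Suppose that Condition A holds, and that each of $\xi_1$ and $\xi_2$ has a bank satisfying Condition B. Fix their correlation $\rho\in(-1,1)$. Then the bivariate and full variance bounds for $\rho$ both equal $(1-\rho^2)^2+O_P(p^{-c})$ for some $c>0$.*

### 3.4 Where the rates come from

The oracle score multiplies the response to item 0 by a function of $\xi$ that has poles at zeros of the $\pi_c$. A bivariate method must imitate that function by a sum of single-item scores. Each item smooths $\xi$ with Gaussian noise, so $d$ items can reproduce its Hermite components only up to a degree $K$ of order $\log d$. The poles leave an error of order $\exp(-c\sqrt K)$ beyond that degree.

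Near a Heywood case, the score concentrates in a window of width $\sigma$ around the threshold. Each response category then occupies roughly a half-line. At the end of a half-line with Gaussian weight, polynomials of degree $K$ resolve distances of order $K^{-3/2}$. Comparing the two widths gives the threshold in Theorem 2.

For the upper bounds, correcting for the unknown parameters of the other items introduces an unwanted function of $\xi$. We remove it with bivariate statistics that have zero gradient and approximate the Hermite polynomials of degree three and higher. The remaining linear and quadratic terms belong to the oracle variance.

## 4 Conclusions

Under the conditions of Theorem 1, the loss from bivariate margins vanishes as the test grows, at a rate whose leading exponent is known exactly. No fixed order of margins makes the loss polynomially small. Near the Heywood boundary the same limitation can remove almost all the information about a loading. Since the lower bounds concern the margins themselves, reweighting or subsampling the pairs cannot avoid them.

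The results have three main limits. First, the sample size tends to infinity before the test length, and we make no claim about the sample size at which the bounds become accurate. Second, the item of interest has no cross-loadings, and the upper bounds need thresholds with at least exponential tails. Third, the exact constant in Theorem 1 remains open for $k\ge3$.

## Appendix A Preliminaries

The sample size does not appear in the proofs, and $n$ now denotes a polynomial degree. Let $h_n=\mathrm{He}_n/\sqrt{n!}$ be the orthonormal Hermite polynomials, and let $\|\cdot\|$ be the $L^2$ norm at the true parameter. We write $E_v$ for expectation when $\xi$ has the $\mathcal N(0,v)$ density $\phi_v$ and all conditional laws given $\xi$ are unchanged. Constants may change from line to line.

### A.1 Gradients and the oracle identity

Let $T$ be admissible for $\boldsymbol b$. Differentiating in the parameters of item 0 gives $E(T\boldsymbol s)=\boldsymbol b$.

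Now change the mean of $\xi$ to $t$, keeping the conditional law of the other factors given $\xi$. This is equivalent to a change of thresholds, in which $\tau_c^{(0)}$ becomes $\tau_c^{(0)}-\lambda t$. Changing the variance of $\xi$ to $1+t$ also stays within the model, after restandardising the factors and the underlying variables. Item 0 then has loading $\lambda\{(1+t)/(1+t\lambda^2)\}^{1/2}$ and thresholds $\tau_c^{(0)}/(1+t\lambda^2)^{1/2}$. Differentiating both paths at zero gives

$$\operatorname{Cov}(T,\xi)=-\lambda\sum_cb_c,\qquad \operatorname{Cov}(T,\xi^2)=\lambda\sigma^2b_\lambda-\lambda^2\sum_cb_c\tau_c^{(0)}.$$

Since $E(\boldsymbol s\mid\xi)=0$, projection onto $\mathcal S$ proves (1). The matrix $\boldsymbol I$ is invertible because $\boldsymbol b^\top\nabla P_c(x)=0$ for all $c$ and $x$ forces $\boldsymbol b=0$.

We also use Plackett's (1954) identity. Suppose that item $j$ loads only on $\xi$, with loading $\lambda_j$. Let $Z=1\{Y_j^*\ge\tau\}$, let $D$ depend on the other items, and put $F(x)=E(D\mid\xi=x)$. Then

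$$\partial_\tau E(DZ)=-\phi(\tau)E\{F(\xi)\mid Y_j^*=\tau\},\qquad \partial_{\lambda_j}E(DZ)=\phi(\tau)E\{F'(\xi)\mid Y_j^*=\tau\}.\tag{2}$$

### A.2 Smoothness of low-order statistics

**Lemma 1.** *Let $f$ be a sum of functions of at most $m$ responses, taken from $d$ items that satisfy Condition A. Then $F(x)=E(f\mid\xi=x)$ is entire, and for real $x$ and complex $t$,*

$$|F(x+t)|^2\le(d+1)^me^{m\bar a^2|t|^2}E(f^2\mid\xi=x).\tag{3}$$

*For $n\ge1$, the coefficient $F_n=E_v\{F(\xi)h_n(\xi/\sqrt v)\}$ satisfies*

$$F_n^2\le e\sqrt n\,(d+1)^m\{1+1/(m\bar a^2v)\}^{-n}E_vf^2.\tag{4}$$

*Proof.* Put $a_j=\operatorname{Cov}(Y_j^*,\xi)/\sigma_j$, so that $|a_j|\le\bar a$. Shifting the conditioning value of $\xi$ by $t$ has the same effect as shifting each $\varepsilon_j$ by $a_jt$. The likelihood ratio of the latter shift is $\prod_je_j(t)$, where $e_j(t)=\exp(ta_j\varepsilon_j-t^2a_j^2/2)$.

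Expand this product in the centred variables $e_j(t)-1$. Terms with more than $m$ factors are conditionally orthogonal to $f$. Hence

$$F(x+t)=E(f\Lambda_t\mid\xi=x),\qquad \Lambda_t=\sum_{|S|\le m}\prod_{j\in S}\{e_j(t)-1\}.$$

The right side is entire in $t$. By orthogonality, $E|\Lambda_t|^2\le(d+1)^me^{m\bar a^2|t|^2}$, which gives (3).

For (4), put $B(t)=E_vF(\xi+t)=\sum_nF_nt^n/(n!v^n)^{1/2}$. Splitting the shift between the errors and the factor gives, for any real $\alpha$,

$$B(t)=E_v\left[f\Lambda_{\alpha t}\exp\left\{\frac{(1-\alpha)t\xi}{v}-\frac{(1-\alpha)^2t^2}{2v}\right\}\right].$$

With $\alpha=1/(1+m\bar a^2v)$, the Cauchy–Schwarz inequality yields

$$|B(t)|^2\le(d+1)^mE_vf^2\exp\{m\bar a^2|t|^2/(1+m\bar a^2v)\}.$$

Apply Cauchy's estimate on the best circle and use $n!\le e\sqrt n(n/e)^n$. ∎

### A.3 Polynomial approximation of the score

Let $\Delta_K(g;v)$ be the distance in $L^2(\phi_v)$ from $g$ to the polynomials of degree at most $K$. The next lemma is a version of Hille's theorem that holds along all $K$.

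**Lemma 2.** *Let $g$ be meromorphic, with no poles in $|\operatorname{Im}z|<y$, where $y>0$. Suppose that in each horizontal strip it has finitely many poles and grows at most polynomially. Then*

$$\limsup_{K\to\infty}K^{-1/2}\log\Delta_K(g;v)\le-y/\sqrt v.$$

*If $g$ has a pole $z_0$ with $|\operatorname{Im}z_0|=y$, the limit exists and equals $-y/\sqrt v$.*

*Proof.* Rescale to $v=1$, and let $g_n$ be the Hermite coefficients. For $y'<y$, Cauchy's estimate gives $\|g^{(j)}\|\le Cj!\,y'^{-j}$. For $j<K$ we also have

$$\|g^{(j)}\|^2=\sum_{n\ge j}|g_n|^2\frac{n!}{(n-j)!}\ge(K-j)^j\Delta_K^2 .$$

Taking $j=\lfloor y'\sqrt K\rfloor$ gives $\Delta_K\le CK^{1/4}e^{-y'\sqrt K}$.

For the converse, Cramér's inequality $|h_n(x)|\le Ce^{x^2/4}$ and Taylor's formula give

$$|h_n(x+iu)|\le Ce^{x^2/4}e^{|u|\sqrt n}.\tag{5}$$

Let $Q$ be the monic polynomial of least degree that cancels the poles in $|\operatorname{Im}z|\le2y$. Then $Q(z_0)=0$ and $(Qg)(z_0)\ne0$. Let $G$ and $R$ be the degree-$K$ Hermite truncations of $g$ and $Qg$. By the first part and (5),

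$$\|R-Qg\|\le Ce^{-3y\sqrt K/2},\qquad R(z_0)\to(Qg)(z_0).$$

Thus $R-QG$ stays away from zero at $z_0$. Its degree is at most $K+\deg Q$, so (5) implies $\|R-QG\|\ge cK^{-1/2}e^{-y\sqrt K}$. Finally, the three-term recurrence and a split of the sum at $n=K^2$ give

$$\|Q(g-G)\|^2\le C\sum_{n>K}n^{\deg Q}|g_n|^2\le CK^{2\deg Q}\Delta_K^2+Ce^{-yK}.$$

The triangle inequality completes the proof. ∎

With $Z_{0c}=1\{Y_0>c\}$, the score of item 0 is

$$\boldsymbol s=\sum_{c<m_0}\{Z_{0c}-P_c(\xi)\}\boldsymbol g_c(\xi),\qquad \boldsymbol g_c=\frac{\nabla\pi_{c+1}}{\pi_{c+1}}-\frac{\nabla\pi_c}{\pi_c}.\tag{6}$$

In a horizontal strip, $1-\Phi(u)\sim\phi(u)/u$ uniformly as $\operatorname{Re}u\to\infty$. At either end of the strip, each $\pi_c$ therefore tends to one or is dominated by a single normal tail. It has finitely many zeros there, and $\nabla\pi_c/\pi_c=O(|z|^2)$.

The function $\Phi$ has a zero, since otherwise Hadamard's theorem would make it the exponential of a quadratic. Hence $0<y_0<\infty$, and Lemma 2 applies with $y=y_0$ to every component of $\boldsymbol g_c$.

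Take a zero $z_0$ at distance $y_0$ from the real line. Since $\sum_c\pi_c=1$, there is a $c$ such that exactly one of $\pi_c,\pi_{c+1}$ vanishes at $z_0$. The threshold components of this $\boldsymbol g_c$ sum to $-\lambda^{-1}\{\log(\pi_{c+1}/\pi_c)\}'$. So $\boldsymbol g_c$ has a pole at $z_0$.

### A.4 The oracle near a Heywood case

For a binary item, let $Z=1\{Y_0^*\ge\tau\}$, $u=(\lambda\xi-\tau)/\sigma$, and

$$e_r=\frac{u^r\phi(u)\{Z-\Phi(u)\}}{\Phi(u)\Phi(-u)},\qquad r=0,1.$$

The scores are $s_\tau=-e_0/\sigma$ and $s_\lambda=\tau e_0/(\lambda\sigma)+e_1/(\lambda\sigma^2)$. For the loading, the constraints on item 0 are therefore

$$E(Te_0)=0,\qquad E(Te_1)=\lambda\sigma^2.\tag{7}$$

Change variables from $\xi$ to $u$. By dominated convergence and symmetry, the Gram matrix of $(e_0,e_1)$ is

$$\sigma\phi(\tau)\{\operatorname{diag}(J_0,J)+o(1)\},\qquad J_0>0.\tag{8}$$

It follows that $V_*\sim\sigma^3/\{J\phi(\tau)\}$ for the loading, since the last term in $V_*$ is $O(\sigma^4)$.

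## Appendix B Lower bounds

### B.1 Proof of Theorem 1(a)

By Appendix A.3, there are a coordinate vector $\boldsymbol b$ and a category $c$ such that $g=\boldsymbol b^\top\boldsymbol I^{-1}\boldsymbol g_c$ has a pole at distance $y_0$. Let $T\in\mathcal H_k$ be admissible for $\boldsymbol b$ and respect the budget $d$. Put

$$f=T(c+1,Y_1,\dots,Y_p)-T(c,Y_1,\dots,Y_p).$$

This is a sum of functions of at most $m=k-1$ of the $d$ partners. The corresponding difference for the projection of $T$ onto $\mathcal S$ is $g(\xi)$. Conditioning on $\xi$ and the other responses gives

$$\operatorname{dist}(T,\mathcal S)^2\ge\tfrac12E\big[\min\{\pi_c(\xi),\pi_{c+1}(\xi)\}\{f-g(\xi)\}^2\big].$$

For any $v<\sigma^2$,

$$\min\{\pi_c(x),\pi_{c+1}(x)\}\,\phi(x)\ge C^{-1}e^{-x^2/(2\sigma^2)-C|x|}\ge c_v\phi_v(x).$$

Hence $E_v(f-g)^2\le C\operatorname{dist}(T,\mathcal S)^2$. We may assume that the distance is at most one, so that $E_vf^2\le C$.

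Fix $\epsilon>0$ and take

$$K=\left\lceil\frac{(1+\epsilon)m\log d}{\log\{1+1/(m\bar a^2v)\}}\right\rceil .$$

By (4), $\Delta_K(F;v)\le d^{-\epsilon/4}$ for large $d$, where $F=E(f\mid\xi)$. Jensen's inequality then gives

$$C\operatorname{dist}(T,\mathcal S)\ge\Delta_K(g;v)-d^{-\epsilon/4}.$$

Apply Lemma 2 and (1), and let $\epsilon\downarrow0$ and $v\uparrow\sigma^2$. ∎

### B.2 Proof of Theorem 2(a)

Put $h=(\log p)^{-3/2}$. The oracle bound covers $\sigma\ge h$, so assume $\sigma<h$. Let $T\in\mathcal H_k$ be centred and admissible for the loading, with $t=\|T\|$. Write $T=(1-Z)f_1+Zf_2$, where $f_1,f_2\in\mathcal H_k$ do not involve item 0. Put $F_i(x)=E(f_i\mid\xi=x)$ and $x_0=\tau/\lambda$.

For $\xi\le x_0$, the event $Z=0$ has conditional probability at least one half. Therefore

$$\int_{-\infty}^{x_0}E(f_1^2\mid\xi=x)\phi(x)\,dx\le2t^2 .$$

Some $x\in[x_0-1,x_0]$ thus has $E(f_1^2\mid\xi=x)\le Ct^2$. By (3) and Cauchy's estimate,

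$$|F_1(z)|+|F_1'(z)|\le tp^Ce^{C|z|^2},\qquad z\in\mathbb C.\tag{9}$$

Let $\tilde F(z)=F_1(x_0+z)e^{-(x_0+z)^2/4}$ and $R=\sqrt{\log p}$. We have $|\tilde F|\le tp^C$ on $|z|\le4R$. Its Taylor polynomial $Q$, of degree $K=\lceil C'\log p\rceil$ with $C'$ large, therefore approximates $\tilde F$ and its derivative to within $t/p$ on $|z|\le R$. In particular, $\int_{-R}^0Q^2\le Ct^2$.

Expansion in Legendre polynomials gives $|Q|\le CtKR^{-1/2}$ on $[-R,0]$. Markov's polynomial inequality then gives $|Q'|\le CtK^3R^{-3/2}\le Cth^{-3/2}$ there. By the extremal property of Chebyshev polynomials, these bounds hold at $x>0$ after multiplication by $\exp(2K\sqrt{x/R})$. Consequently,

$$|F_1'(x_0+x)|\le Cth^{-3/2}\exp(C\sqrt{|x|/h}),\qquad |x|\le1 .$$

The same argument on the other half-line applies to $F_2$.

Given $Y_0^*=\tau$, the variable $\xi-x_0$ is normal with mean $-\tau\sigma^2/\lambda$ and variance $\sigma^2<h^2$. By (9), the region $|\xi-x_0|>1$ contributes at most $tp^Ce^{-c/h^2}=o(t)$ to the conditional mean of $|F_i'(\xi)|$. Hence (2) gives

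$$1=\phi(\tau)E\{F_2'(\xi)-F_1'(\xi)\mid Y_0^*=\tau\}\le Cth^{-3/2}.$$

Thus $t^2\ge ch^3$. ∎

## Appendix C Removing the parameters of the other items

### C.1 Groups and random thresholds

Conditions A and B hold from now on. The symbols $E$ and $\|\cdot\|$ keep the bank fixed, whereas $\mathbb E$ also averages over it.

A *group* consists of $N$ bank items whose $(\lambda_j,\tau_j)$ are independent draws from a prescribed density bounded by a multiple of $\varrho$. Rejection sampling supplies any fixed number of disjoint independent groups, with $N=\lfloor cp\rfloor$ and probability tending to one. To define the groups on the exceptional event, extend the bank to an infinite sequence.

A *dithering group* has loadings uniform on a compact subinterval of $(0,\bar\lambda)$. Its thresholds are independent of the loadings and have a Laplace density $w$ that decays sufficiently fast. Put

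$$Z_j=1\{Y_j^*\ge\tau_j\},\qquad \tilde Z_j=Z_j-1\{\tau_j\le0\}.$$

For a polynomial $H$, define the statistic

$$[H]_j=H(0)+H'(\tau_j)\tilde Z_j/w(\tau_j).$$

Integrating over $\tau_j$ with $Y_j^*$ fixed gives exactly $H(Y_j^*)$. For a polynomial in several variables, $[H]$ means that this operation is applied in each variable, with one item per variable.

If $\tilde Z_j\neq0$, then $\tau_j$ lies between $0$ and $Y_j^*$. Thus $|[x^i]_j|\le Ci|Y_j^*|^{i-1}e^{C|Y_j^*|}$ for $i\ge1$. Normal moment bounds now give the following fact.

**(M)** Suppose that $H$ has degree at most $n$, and that its coefficient of $x_1^ix_2^{i'}$ is at most $C^n/\sqrt{i!\,i'!}$ in absolute value. Then $\mathbb E[H]^2\le C_1^n$. For small $\delta>0$, the part $R$ of $[H]$ that contains $\tilde Z_j$ satisfies $\mathbb E(e^{\delta\tau_j^2}R^2)\le C_1^n$.

Let $\boldsymbol s_j$ be the conditional score of $Z_j$ given $\xi$, for the parameters $(\lambda_j,\tau_j)$. A statistic that uses item $j$ only through $Z_j$ has gradient $E(T\boldsymbol s_j)$ in these parameters. The inequality $\phi(u)/\{\Phi(u)\Phi(-u)\}\le C(1+|u|)$ gives

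$$E|\boldsymbol s_j|^2\le C(1+|\tau_j|)^3\phi(\tau_j).\tag{10}$$

### C.2 The correction lemma

**Lemma 3.** *Fix $\delta>0$ and finitely many groups, called the working groups. There is $c\in(0,1/3)$ such that the following holds with probability tending to one. For any square-integrable variables $R_j$ indexed by the working items, there is $S\in\mathcal H_2$, depending only on the bank indicators, such that:*

1. *its gradient is $E(R_j\boldsymbol s_j)$ in $(\lambda_j,\tau_j)$ for each working item, and zero in all other parameters;*
2. *its distance from $\operatorname{span}\{1,\xi,\xi^2\}$ is at most $Cp^{-c}M$, where*

$$M^2=p\sum_je^{\delta\tau_j^2}\|R_j\|^2 .$$

*Proof.* We may take $\delta$ small.

*Step 1: preliminary influence functions.* Reserve $N$ disjoint triples of anchor items, with thresholds in $[-1,1]$ and loadings in $[\delta_1,2\delta_1]$. For an item $j$ and an anchor $l\ne j$, put

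$$D_{jl}=\frac{\tilde Z_j\tilde Z_l-E(\tilde Z_l\mid Y_j^*=\tau_j)\tilde Z_j-E(\tilde Z_j\mid Y_l^*=\tau_l)\tilde Z_l}{\phi_2(\tau_j,\tau_l;\lambda_j\lambda_l)},$$

where $\phi_2$ is the standard bivariate normal density. By Plackett's identity, the gradient of $D_{jl}$ is that of $\rho_{jl}=\lambda_j\lambda_l$. The numerator has norm at most $Ce^{-\tau_j^2/4}$. If $\delta_1$ is small, the denominator is at least $C^{-1}e^{-(1/2+\delta/4)\tau_j^2}$.

For the $t$-th triple $(l,l',l'')$, we have $\lambda_l^2=\rho_{ll'}\rho_{ll''}/\rho_{l'l''}$ and $\lambda_j=\rho_{jl}/\lambda_l$. Linearise these identities, and use $-\tilde Z_j/\phi(\tau_j)$ for the threshold. For each non-anchor bank item we obtain a vector $\boldsymbol\Psi_{jt}$ with components in $\mathcal H_2$, depending on four items. Its gradient is the identity in $(\lambda_j,\tau_j)$ and zero elsewhere. Using (10),

$$\|\boldsymbol\Psi_{jt}\|\le\omega_j:=Ce^{(1+\delta)\tau_j^2/4},\qquad \omega_j^2E|\boldsymbol s_j|^2\le Ce^{\delta\tau_j^2}.\tag{11}$$

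*Step 2: statistics with zero gradient.* We construct $A_n\in\mathcal H_2$ with zero gradient such that, with probability tending to one,

$$\|A_n-h_n(\xi)\|\le C^np^{-1/3}\qquad\text{for all }n\ge3.\tag{12}$$

Reserve three dithering groups with loadings at most $1/2$. Choose their intervals so that $\lambda_3\le\lambda_2/2$ whenever one item is taken from each group. For such a triple, let $X=(Y_1^*,Y_2^*,Y_3^*)$, and let $\boldsymbol v_r$ be the $r$-th column of its correlation matrix. With $\rho=\lambda_r\lambda_s$, define the homogeneous polynomials

$$B_{rs}=x_r^{n-1}x_s-\frac{n-1}{n}\rho x_r^n-\frac1n\rho^{n-1}x_s^n,\qquad C_{rs}=\frac{B_{rs}-\rho^{n-2}B_{sr}}{\lambda_s(1-\rho^{2n-4})},$$

and put $U=C_{13}-C_{12}$. Direct differentiation gives

$$\partial_rB_{rs}(\boldsymbol v_r)=\partial_sB_{rs}(\boldsymbol v_s)=0,\qquad \partial_r\partial_sC_{rs}(\boldsymbol v_s)=0,\qquad \lambda_s\partial_r\partial_sC_{rs}(\boldsymbol v_r)=n-1 .$$

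Consequently, for $r=1,2,3$,

$$\partial_rU(\boldsymbol v_r)=0,\qquad \sum_{s\ne r}\lambda_s\partial_s\partial_rU(\boldsymbol v_r)=0.\tag{13}$$

Evaluate $C_{1s}$ at $\boldsymbol\lambda=(\lambda_1,\lambda_2,\lambda_3)$. Writing $x=\lambda_1$ and $y=\lambda_s$, we find

$$C_{1s}(\boldsymbol\lambda)=x^{n-1}\Big(1-\frac{n-1}{n}x^2-y^{2n-4}\Theta\Big),\qquad 
\Theta=\frac{1-\frac{n-2}{n}y^2-x^{2n-4}\big(1-\frac{n-2}{n}x^2\big)}{1-(xy)^{2n-4}}.$$

For $n\ge3$ we have $1/2\le\Theta\le16/15$. Hence

$$U(\boldsymbol\lambda)\ge\tfrac15\lambda_1^{n-1}\lambda_2^{2n-4}\ge C^{-n}.$$

Let $X'$ be an independent copy of $X$, and define the normalised Wick polynomial

$$H(x)=\frac{E\,U(x+iX')}{\sqrt{n!}\,U(\boldsymbol\lambda)}.$$

It is a sum of two polynomials in two variables, each satisfying the hypothesis of (M). The Wick operation commutes with differentiation. Moreover, if $W$ is standard normal and jointly normal with $X$, the Wick version of a homogeneous polynomial $U$ of degree $n$ has conditional mean $U\{\operatorname{Cov}(X,W)\}\mathrm{He}_n(W)$ given $W$. In particular, $E\{H(X)\mid\xi\}=h_n(\xi)$.

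Let $\tilde A_n$ be the average of $[H]$ over all $N^3$ triples. Under $\mathbb E$, the items are independent given $\xi$. By (M),

$$\mathbb E\{\tilde A_n-h_n(\xi)\}^2\le C^n/N .$$

Let $\boldsymbol\Gamma$ be the gradient of a single $[H]$ in the parameters of its $r$-th item. Average $\boldsymbol\Gamma$ over the other two thresholds. By (2), its components become multiples of

$$E\{\partial_rH(X)\mid X_r=\tau_r\}\quad\text{and}\quad\sum_{s\neq r}\lambda_sE\{\partial_s\partial_rH(X)\mid X_r=\tau_r\}.$$

Both vanish by (13). Also, (11) and (M) give $\mathbb E(\omega_r^2|\boldsymbol\Gamma|^2)\le C^n$. The gradient $\boldsymbol\gamma_j$ of $\tilde A_n$ for item $j$ is therefore $N^{-1}$ times an average over the other two groups that is centred given $(\lambda_j,\tau_j)$. Thus $\mathbb E(\omega_j^2|\boldsymbol\gamma_j|^2)\le C^nN^{-3}$.

Set $A_n=\tilde A_n-\sum_j\boldsymbol\gamma_j^\top\boldsymbol\Psi_{j1}$. Its gradient is exactly zero, and $\mathbb E\|A_n-h_n\|\le C^nN^{-1/2}$. Markov's inequality and a union bound give (12), after enlarging $C$.

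*Step 3: the correction.* Put $\boldsymbol c_j=E(R_j\boldsymbol s_j)$ and

$$S_0=\frac1N\sum_{j,t}\boldsymbol c_j^\top\boldsymbol\Psi_{jt}.$$

This statistic has the required gradient. By (11),

$$\sum_j\omega_j^2|\boldsymbol c_j|^2\le CM^2/p,\qquad \sum_j\omega_j|\boldsymbol c_j|\le CM .$$

The working indicators and the anchor triples are independent given $\xi$. The conditional Efron–Stein inequality gives

$$\|S_0-E(S_0\mid\xi)\|^2\le\sum_j\omega_j^2|\boldsymbol c_j|^2+\frac1N\Big(\sum_j\omega_j|\boldsymbol c_j|\Big)^2\le CM^2/p .$$

Apply (4) to each $\boldsymbol\Psi_{jt}$, with $d=m=4$ and $v=1$. The Hermite coefficients of $E(S_0\mid\xi)$ then satisfy $|F_n|\le CMr_0^n$ for a fixed $r_0<1$.

Take $S=S_0-\sum_{n=3}^KF_nA_n$. Its distance from the quadratic polynomials in $\xi$ is at most $CM(p^{-1/2}+r_0^K+C^Kp^{-1/3})$. Choosing $K$ as a small multiple of $\log p$ finishes the proof. ∎

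We use Lemma 3 as follows. Let $T$ depend only on $Y_0$ and the working indicators. Choose $R_j$ so that either $T-R_j$ or $E(T\mid\xi,Y_1,\dots,Y_p)-R_j$ does not involve $Z_j$. Then $E(T\boldsymbol s_j)=E(R_j\boldsymbol s_j)$. The corrected statistic $T^\circ=T-S$ has the same gradient as $T$ in the parameters of item 0 and zero gradient elsewhere. It satisfies

$$\operatorname{dist}(T^\circ,\mathcal S)\le\operatorname{dist}(T,\mathcal S)+Cp^{-c}M.\tag{14}$$

## Appendix D Upper bounds

### D.1 Proof of Theorem 1(b)

We first treat $d=p$. Fix $\epsilon\in(0,1)$, $v>\sigma^2$ and $a\in(0,\bar a)$. Put $m=k-1$ and

$$\beta=1+\frac1{m^2a^2v},\qquad K=\left\lfloor\frac{(1-\epsilon)\log p}{\log\beta}\right\rfloor .$$

*Step 1: approximating a function of the factor.* Take $m$ dithering groups whose slopes $a_j=\lambda_j/\sigma_j$ are at least $a$. Let $g$ be a component of some $\boldsymbol g_c$, with coefficients $g_n$ in the basis $h_n(x/\sqrt v)$. For one item from each group and $S\subseteq\{1,\dots,m\}$, define

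$$U_S=\xi+\frac1m\sum_{i\in S}\frac{\varepsilon_i}{a_i}=\frac1m\Big\{(m-|S|)\xi+\sum_{i\in S}\frac{Y_i^*}{\lambda_i}\Big\}.$$

Its variance $v_S$ under $E_v$ is at most $v\beta^{|S|}$. Put

$$H_S=\sum_{n\le K}g_n(v_S/v)^{n/2}h_n(U_S/\sqrt{v_S}).$$

The polynomial $H=H_{\{1,\dots,m\}}$ involves only the underlying variables. Integrating out the errors outside $S$ gives $H_S$, and $H_\varnothing$ is the degree-$K$ truncation of $g$.

Let $f$ be the average of $[H]$ over the $N^m$ tuples. The Hoeffding decomposition given $\xi$ yields

$$\mathbb E_v(f-H_\varnothing)^2\le\sum_{S\ne\varnothing}N^{-|S|}\,\mathbb E_v[H_S]^2 ,\tag{15}$$

where the brackets act on the $Y_i^*$ with $\xi$ fixed.

Each nonzero term of $[H_S]$ evaluates a derivative of order at most $m$ at a point whose $i$-th coordinate lies between $0$ and $Y_i^*$. The argument of the Hermite polynomials is therefore bounded in absolute value by

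$$X=\max_{S'\subseteq S}\frac{\big|(m-|S|)\xi+\sum_{i\in S'}Y_i^*/\lambda_i\big|}{m\sqrt{v_S}} .$$

Under $E_v$, this is a maximum of absolute values of centred normal variables with variances at most one. For $0<r<1$, Mehler's formula gives

$$h_n(x)^2\le(1-r^2)^{-1/2}r^{-n}e^{rx^2/(1+r)}.$$

The square of each term of $[H_S]$ is thus at most

$$CK^Cr^{-K}\beta^{|S|K}\exp\Big\{\frac{rX^2}{1+r}+C\sum_i|Y_i^*|\Big\}.$$

Choose $r$ so close to one that $r^{-K}\le p^{\epsilon/2}$. Since $r/(1+r)<1/2$, the exponential has bounded expectation. This remains true after multiplication by $\exp(\delta\sum_iY_i^{*2})$ when $\delta$ is small. It follows from (15) that

$$\mathbb E_v(f-g)^2\le\Delta_K(g;v)^2+Cp^{-\epsilon/3}.\tag{16}$$

Write the part of $f$ containing $\tilde Z_j$ as $f_j/N$. Apply the same decomposition to the other groups, and use $|\tau_j|\le|Y_j^*|$ when $\tilde Z_j\neq0$. This gives

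$$\mathbb E_v(e^{\delta\tau_j^2}f_j^2)\le CNp^{-\epsilon/3}.\tag{17}$$

*Step 2: imitating item 0.* Put $a_0=\lambda/\sigma<\bar a$. For each $c<m_0$, take a further group with slopes $a_l$ uniform on a compact subinterval of $(a_0,\bar a)$. Choose its thresholds so that, given $a_l$,

$$\tau_l/\lambda_l\sim\mathcal N\big(\tau_c^{(0)}/\lambda,\ a_0^{-2}-a_l^{-2}\big).$$

This law has Gaussian tails, so Condition B permits it. Under $\mathbb E$ and given $\xi$, the indicators in this group are independent Bernoulli variables with probability exactly $P_c(\xi)$. Let $\bar Z_c$ be their average.

For a component $s$ of (6), let $f_c$ be the statistic of Step 1 for the corresponding component of $\boldsymbol g_c$. Define

$$T=\sum_c(Z_{0c}-\bar Z_c)f_c\in\mathcal H_k .$$

Because $v>\sigma^2$, there is $\epsilon'>0$ such that

$$\{P_c(1-P_c)\}^{1-\epsilon'}\phi\le C\phi_v.\tag{18}$$

Conditioning on $\xi$, and using (16), (18) and Lemma 2, gives

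$$\mathbb E(T-s)^2\le\exp\{-(2y_0/\sqrt v-o(1))\sqrt K\}.\tag{19}$$

*Step 3: the correction.* For an item in a dithering group, take

$$R_j=\frac1N\sum_c(P_c-\bar Z_c)f_{c,j}.$$

The conditional variance of $\bar Z_c$ is $P_c(1-P_c)/N$. Hence (17) and (18) give $\mathbb E(e^{\delta\tau_j^2}R_j^2)\le CN^{-2}$.

For an item $l$ contributing to $\bar Z_c$, take $R_l=-N^{-1}(Z_l-P_c)f_c$. If $\delta$ is small, Hölder's inequality gives

$$\mathbb E\{e^{\delta\tau_l^2}(Z_l-P_c)^2\mid\xi\}\le C\{P_c(1-P_c)\}^{1-\epsilon'}.$$

So the same bound $CN^{-2}$ holds for these items, and $M=O_P(1)$.

Apply (14) to each of the $m_0$ score components. The corrected statistics are within $\|T-s\|+O_P(p^{-c})$ of $\mathcal S$. Their matrix of gradients for item 0, with rows $E(T\boldsymbol s^\top)$, converges to $\boldsymbol I$. Linear combinations with bounded coefficients are therefore admissible for each coordinate vector. By (1) and (19), after letting $\epsilon\downarrow0$, $v\downarrow\sigma^2$ and $a\uparrow\bar a$,

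$$v_{k,p}-v_*\le\exp\{-(\kappa_k-o_P(1))\sqrt{\log p}\}.\tag{20}$$

The construction uses only item 0 and bank items. Applying it to $d$ bank items, or to the whole bank if that is smaller, proves (20) with $d$ in place of $p$.

Finally, $v_{\rm full}\le v_{k',p}$ for every fixed $k'$, and $\kappa_{k'}\to\infty$. Hence $v_{\rm full}-v_*=o_P(e^{-A\sqrt{\log p}})$ for every $A$. This is negligible beside the lower bound in part (a). Since $v_{k,d}\to v_*>0$, part (b) follows. ∎

### D.2 Proof of Theorem 2(b)

Fix one dithering group and a small $\delta$. Let $c$ be the exponent in Lemma 3, and take $c_0=c/4$. Put $h=(\log p)^{-3/2}$ and

$$L_n=\frac1N\sum_j\lambda_j^{-n}[h_n]_j\in\mathcal H_1 .$$

By (M), $\mathbb E\{L_n-h_n(\xi)\}^2\le C^n/N$.

*Step 1: a criterion for efficiency.* Suppose that, for every $\epsilon>0$, we can find statistics $T_0,T_1$ such that, with probability tending to one,

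$$\|T_r-e_r\|+p^{-c}M(T_r)\le\epsilon\sqrt\sigma,\qquad r=0,1.\tag{21}$$

Here $M(T_r)$ is the quantity $M$ in (14). For small $\epsilon$, (8) shows that a combination of $T_0^\circ$ and $T_1^\circ$ with coefficients $O(\sigma)$ satisfies (7). Its squared distance from $\mathcal S$ is at most $C\epsilon^2\sigma^3$. By (1), these statistics attain the oracle variance to first order.

The scores have the form

$$e_r=(1-Z)G_1(u)+ZG_2(u),\qquad G_1\in L^2\{\Phi(-u)du\},\quad G_2\in L^2\{\Phi(u)du\}.$$

Changing $G_1$ and $G_2$ by $\epsilon$ in these spaces changes the statistic by at most $C\epsilon\sqrt\sigma$.

*Step 2: full likelihood.* Approximate $G_1$ and $G_2$ by smooth functions with compact support, and replace $\xi$ by $L_1$ in $u$. The replacement has norm $O_P(\sigma^{-1}p^{-1/2})$. For $R_j$, take the change in the statistic when $\tilde Z_j$ is set to zero. Then

$$|R_j|\le\frac{C|\tilde Z_j|}{\sigma Nw(\tau_j)},$$

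so $M=O_P(1/\sigma)$. Since $\sigma\ge p^{-c/4}$, condition (21) holds. This proves the formula for $W_{\rm full}$.

*Step 3: entire functions from single items.* Suppose that $G$ is entire and real on the real line, with $|G(z)|\le Be^{\epsilon_0|z|^2}$. Its Hermite coefficients are $\hat G_n=EG^{(n)}(\xi)/\sqrt{n!}$. Cauchy's estimate with radius $\sqrt{n/\epsilon_0}$ gives $|\hat G_n|\le CB(e^4\epsilon_0)^{n/2}$.

Fix $\epsilon_0$ small compared with the constants in (M). The series $f=\sum_n\hat G_nL_n$ then defines an element of $\mathcal H_1$ with

$$\|f-G(\xi)\|=O_P(Bp^{-1/2}).$$

Taking $R_j$ to be the part containing $\tilde Z_j$ gives $M=O_P(B)$ for both $Zf$ and $(1-Z)f$.

Now let $G(z)=\chi\{(z-z_1)/H\}$, where $z_1$ is real and bounded, $0<H\le1$, and $|\chi(z)|\le Ce^{C\sqrt{|z|}}$. Young's inequality allows $B=\exp(C_\chi H^{-2/3})$. If $H/h$ exceeds a constant depending on $\chi$, then $B\le p^{c/2}$. In that case

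$$\|f-G(\xi)\|+p^{-c}M=O_P(p^{-c/2}).\tag{22}$$

*Step 4: efficiency above the threshold.* For $t>0$ and integers $n\ge2$, the entire functions

$$\chi_{n,t}(u)=\left(\frac{\sinh\sqrt{6tu/n}}{\sqrt{6tu/n}}\right)^n$$

have the growth required in Step 3. They tend to $e^{tu}$ as $n\to\infty$. For $u\ge0$ they are bounded by $e^{tu}$. For $u<0$ they are bounded in absolute value by $(1+t|u|)^{-1}$, because $\sin^2y/y^2\le(1+y^2/3)^{-1}$. The convergence therefore holds in $L^2\{\Phi(-u)du\}$.

By uniqueness of the two-sided Laplace transform, the functions $e^{tu}$ with $t>0$ span a dense subspace. So do the $\chi_{n,t}$, and reflection treats $L^2\{\Phi(u)du\}$. If $\sigma/h\to\infty$, apply (22) with $H=\sigma/\lambda$ to finite combinations approximating $G_1$ and $G_2$. This gives (21) with $T_r\in\mathcal H_2$. Hence $W_2/V_*\to1$, and so $W_{\rm full}/W_k\to1$.

*Step 5: the order in general.* Put $H=A\max(\sigma,h)$ with $A$ large, and define

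$$x=\frac{\xi-\lambda\tau}{H},\qquad \chi(x)=\Big(\frac{\sinh\sqrt x}{\sqrt x}\Big)^4,\qquad D_r=(1-Z)x^r\chi(x),\quad r=0,1.$$

For $x<0$ we have $|\chi(x)|\le\min(1,x^{-2})$. For $x>0$ and large $p$, we have $\chi(x)\le e^{4\sqrt x}$ and $P(Z=0\mid\xi)\le\Phi(1-x/2)$. Hence $\|D_r\|^2\le CH$.

Given $Y_0^*=\tau$, the variable $x$ is centred normal with standard deviation at most $1/A$. By (2),

$$\begin{pmatrix}\partial_\tau ED_0&\partial_\tau ED_1\\ H\partial_\lambda ED_0&H\partial_\lambda ED_1\end{pmatrix}=\phi(\tau)\begin{pmatrix}1&0\\-\chi'(0)&-1\end{pmatrix}+O(1/A).$$

This matrix has a bounded inverse when $A$ is large. Replace $x^r\chi(x)$ by the statistic in (22), and correct as in (14). Since $\|\boldsymbol s\|\le C\sigma^{-3/2}$, the matrix changes by $O_P(p^{-c/2}\sigma^{-3/2})=o_P(1)$.

A combination with coefficients $O(H)$ is therefore admissible for the loading. With probability tending to one, its distance from $\mathcal S$ is at most $CH^{3/2}$. By (1),

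$$W_k\le W_2\le C\max(\sigma,h)^3 .$$

Together with part (a) and Step 2, this completes the proof. ∎

### D.3 Proof of Proposition 3

Let $\mathcal Q$ be the space of polynomials of degree at most two in $(\xi_1,\xi_2)$. A small exponential tilt by an element of $\mathcal Q$ keeps the factors normal, so it stays within the model after restandardisation. As in Appendix A.1, every centred statistic admissible for $\rho$ therefore has the same projection onto $\mathcal Q$. That projection is the influence function of the correlation coefficient,

$$\xi_1\xi_2-\rho(\xi_1^2+\xi_2^2)/2.$$

The variance of an admissible $T$ is thus $(1-\rho^2)^2+\operatorname{dist}(T,\mathcal Q)^2$.

Let $T$ be the product of the statistics $L_1$ from the two banks. Their summands have bounded fourth moments under $\mathbb E$, so $\|T-\xi_1\xi_2\|=O_P(p^{-1/2})$. In particular, the gradient of $T$ in $\rho$ is $1+O_P(p^{-1/2})$.

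Apply Lemma 3 to each bank, with $R_j$ the part of $T$ containing $\tilde Z_j$. The Cauchy–Schwarz inequality gives $M=O_P(1)$. Each correction involves only one factor, so it leaves the gradient in $\rho$ unchanged. Dividing the corrected statistic by that gradient gives an admissible element of $\mathcal H_2$ within $O_P(p^{-c})$ of $\mathcal Q$. The full variance bound lies between $(1-\rho^2)^2$ and the bivariate bound, which proves the claim. ∎
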